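\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp strong error estimates for the UBU integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correcting a theorem of Sanz-Serna and Zygalakis, Paulin and Whalley proved local error estimates for the UBU integrator when the potential is $L_1^s$-strongly Hessian Lipschitz. With stepsize $h$ in dimension $d$, these give a strong error of $\cO((1+L_1^s)\sqrt d\,h^2)$, uniformly in time. We improve this to $\cO(\sqrt d\,(h^2+\min\{h^{3/2},L_1^sh^{5/2}\}))$ and also gain the square root of the condition number. Thus third derivatives do not affect the $h^2$ term, and UBU has strong order $3/2$ with only a Lipschitz gradient. For strong order two, half a derivative of the Hessian in mean square is enough. The proof rests on a dimension-free velocity averaging lemma. We show that the bound is sharp in $d$, $h$ and $L_1^s$ up to a factor $\sqrt{\log(1/h)}$, and that its second term is unavoidable for every method based on gradient evaluations. In particular, under an ordinary Lipschitz Hessian the best constant in front of $h^2$ has order $d^{3/4}$, up to a logarithm.
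\end{abstract}

\section{Introduction}
In \citet{SZ21} and its correction by \citet{PW24}, mean square local error estimates are used to study discretizations of the underdamped Langevin dynamics
\begin{equation}\label{eq:ULD}
\begin{split}
dV_t&=-\gamma V_t\,dt-c\nabla f(X_t)\,dt+\sqrt{2\gamma c}\,dW_t,\\
dX_t&=V_t\,dt.
\end{split}
\end{equation}
Here $f:\RR^d\to\RR$ and $c>0$, and as in their error estimates we fix $\gamma=2$. The invariant measure $\pi^*$ is the product of $\mathcal N(0,cI_d)$ in the velocity and $\mu\propto e^{-f}$ in the position. Throughout, $\Xi_t=(V_t,X_t)$ is the solution with $\Xi_0\sim\pi^*$.

\subsection{Assumptions}
We write $\cH$ for the Hessian of $f$ and $\cH'$ for its derivative. The Euclidean (Frobenius) norm of a vector, matrix or tensor is $|\cdot|$, and its norm as a multilinear form is $|\cdot|_{\op}$. The letter $C$ denotes absolute constants, which may change from line to line.

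\begin{assumption}\label{as:1}
The potential is twice differentiable and $mI_d\preceq\cH(x)\preceq LI_d$ for all $x$, where $m>0$. We put $\kappa=L/m$.
\end{assumption}

Our main theorem needs nothing more. To compare it with earlier work we recall two conditions on the third derivative.

\begin{assumption}[Hessian Lipschitz]\label{as:2}
$\cH'$ exists and $|\cH'(x)|_{\op}\le L_1$ for all $x$.
\end{assumption}

\begin{assumption}[Strongly Hessian Lipschitz]\label{as:3}
$\cH'$ exists and the matrix $\cH'(x)[w]$ satisfies $|\cH'(x)[w]|\le L_1^s|w|$ for all $x,w\in\RR^d$.
\end{assumption}

Assumption~\ref{as:3} is due to \citet{CG23} and is the one used by \citet{PW24}. It implies $|\cH'|\le\sqrt d\,L_1^s$. Since $|A|\le\sqrt d\,|A|_{\op}$ for matrices, Assumption~\ref{as:2} implies Assumption~\ref{as:3} with $L_1^s=\sqrt d\,L_1$.

\subsection{Strong error and Wasserstein distance}
For a random vector $Y$ let $\|Y\|=(\EE|Y|^2)^{1/2}$. For functions on $\RR^{2d}$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi^*)$. On phase space we use the same norm as the two papers above,
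\begin{equation}\label{eq:P}
|(v,x)|_P^2=|v|^2+2v\cdot x+2|x|^2=\tfrac12\big(|v|^2+|v+2x|^2\big)\ge|x|^2 .
\end{equation}

\begin{definition}
The strong error of an approximation $\xi$ to $\Xi_t$, computed from the same Brownian motion, is $\|\xi-\Xi_t\|_P=(\EE|\xi-\Xi_t|_P^2)^{1/2}$.
\end{definition}

As $\Xi_t\sim\pi^*$, the strong error dominates the $2$-Wasserstein distance $\mathcal W_P(\mathrm{Law}(\xi),\pi^*)$ associated with \eqref{eq:P}. By the triangle inequality it also controls the distance between two chains with different stepsizes and shared noise. This is the quantity needed in multilevel and unbiased estimators \citep{CLPW23}, and a bound on the marginal laws does not provide it.

\section{UBU integrator and dimension dependence of the strong error}
Let $t_n=nh$, $\cE(t)=e^{-2t}$ and $\cF(t)=(1-e^{-2t})/2$. The UBU iterates $\xi_n=(v_n,x_n)$ are
\begin{align}
v_{n+1}&=\cE(h)v_n-h\cE(h/2)c\nabla f(y_n)+2\sqrt c\int_{t_n}^{t_{n+1}}\cE(t_{n+1}-t)\,dW_t,\label{eq:v}\\
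x_{n+1}&=x_n+\cF(h)v_n-h\cF(h/2)c\nabla f(y_n)+2\sqrt c\int_{t_n}^{t_{n+1}}\cF(t_{n+1}-t)\,dW_t,\label{eq:x}\\
y_n&=x_n+\cF(h/2)v_n+2\sqrt c\int_{t_n}^{t_{n+1/2}}\cF(t_{n+1/2}-t)\,dW_t.\label{eq:y}
\end{align}
The initial value $\xi_0$ is square integrable and may be coupled with $\Xi_0$ in any way, the pair being independent of $W$.

Take $c=1/L$ for this discussion. The estimates of \citet{PW24} were stated for use in Wasserstein distance, but the argument does not use optimality of the coupling. Under Assumptions~\ref{as:1} and~\ref{as:3} it gives, for small enough $h$,
\begin{equation}\label{eq:old}
\limsup_{n\to\infty}\sqrt m\,\|\xi_n-\Xi_{t_n}\|_P\le C\sqrt{\kappa d}\,\big(1+L^{-3/2}L_1^s\big)h^2 .
\end{equation}
Under Assumption~\ref{as:2} this is $\cO(dh^2)$, which is also the order of recent bounds for related integrators \citep{LWY26,Sch26}. We replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
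\limsup_{n\to\infty}\sqrt m\,\|\xi_n-\Xi_{t_n}\|_P\le C\sqrt d\,\Big(h^2+\min\big\{h^{3/2},\,L^{-3/2}L_1^sh^{5/2}\big\}\Big),
\end{equation}
where $L_1^s=\infty$ is allowed.

Under Assumption~\ref{as:1} alone, a strong error of $\cO(\sqrt d\,h^{3/2})$ was known for the randomized midpoint method \citep{SL19}. \citet{CLW21} proved this rate optimal, and asked whether a deterministic method can have order $3/2$. By \eqref{eq:new}, UBU has this order when the exact solution is stationary. Their solution starts at rest at the minimizer, a case we do not treat.

Two recent papers are close to ours. \citet{PeW26} obtain the sharp order of the bias of the overdamped Euler scheme by writing its local error as a martingale difference plus a telescoping term, following \citet{Gor69}. We use this decomposition, and their way of absorbing the telescoping term in the dissipation. Their estimates use the spectral calculus of a self-adjoint generator, which \eqref{eq:ULD} does not have. \citet{CCLZ26} show that a two-gradient midpoint scheme for \eqref{eq:ULD} reaches accuracy $\epsilon/\sqrt m$ in Wasserstein distance in $\widetilde\cO(\kappa^{5/4}d^{1/4}\epsilon^{-1/2})$ steps, under Assumption~\ref{as:1} alone. For marginal laws and rough potentials this is better in $d$ and $\epsilon$ than what \eqref{eq:new} gives, and worse in $\kappa$. It does not bound the strong error, for which we show that such a rate is impossible even under Assumption~\ref{as:2}.

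Section~\ref{sec:sob} introduces the norms that replace Assumption~\ref{as:3}, and Section~\ref{sec:avg} proves the averaging lemma. The local error is treated in Section~\ref{sec:local}, and the main theorem is stated in Section~\ref{sec:main}. Section~\ref{sec:lower} contains the lower bounds.

\subsection{Sobolev regularity of the Hessian}\label{sec:sob}
\begin{definition}
Let $\nabla_x^*,\nabla_v^*$ be the adjoints of $\nabla_x,\nabla_v$ in $L^2(\pi^*)$. Put $\Lambda=(1+c\nabla_x^*\nabla_x)^{1/2}$ and $\|\psi\|_s=\|\Lambda^s\psi\|\in[0,\infty]$ for $s\in\RR$. On vector and matrix valued functions $\Lambda$ acts entrywise.
\end{definition}

For example,
\begin{equation}\label{eq:H01}
\|\cH\|_0^2=\EE_\mu|\cH|^2,\qquad \|\cH\|_1^2=\EE_\mu|\cH|^2+c\,\EE_\mu|\cH'|^2 .
\end{equation}
These norms form a Hilbert scale, so bounds for linear operators can be interpolated in $s$ without loss in the constants.

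We work in the range $cL<4$, which contains the range $c(L+m)<4$ of the contraction estimate used by \citet{PW24}. Dividing $v$ and $x$ by $\sqrt c$ turns $(c,m,L,\cH)$ into $(1,cm,cL,c\cH)$. Until Section~\ref{sec:main} we therefore assume
\[
c=1,\qquad 0\prec mI_d\preceq\cH\preceq LI_d\prec4I_d .
\]
In the rest of this section we also assume that $f$ is smooth, with bounded derivatives of every order $\ge2$. No constant depends on these extra bounds, and they are removed in the proof of Lemma~\ref{lem:quad}.

Now $\nabla_x^*F=-\mathrm{div}_xF+\nabla f\cdot F$ and $\nabla_v^*F=-\mathrm{div}_vF+v\cdot F$. The semigroup $S_t$ of \eqref{eq:ULD} is a contraction on $L^2(\pi^*)$ with generator
\begin{equation}\label{eq:gen}
\cL=\nabla_v^*\nabla_x-\nabla_x^*\nabla_v-2\nabla_v^*\nabla_v .
\end{equation}
Its adjoint is $S_t^*=JS_tJ$, where $J\psi(v,x)=\psi(-v,x)$. The operators $S_t$ and $\cL$ preserve the class $\mathcal C$ of smooth functions whose derivatives all grow at most polynomially, and commute on it.

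Let $\cP_k\subset L^2(\pi^*)$ consist of the functions that are polynomials of degree at most $k$ in $v$. Since $\Lambda$ acts only on $x$, it preserves this degree and commutes with $\nabla_v$, $\nabla_v^*$ and $J$. The space $C_c^\infty(\RR^d)$ is a core for $\nabla_x^*\nabla_x$ in $L^2(\mu)$ \citep[Section~3.2]{BGL14}. Hence polynomials with coefficients in $C_c^\infty$ are dense for each norm $\|\cdot\|_s$ with $s\le2$.

\begin{lemma}\label{lem:map}
Let $k\le4$, $-1\le s\le1$, $\psi\in\cP_k$ and $F\in(\cP_k)^d$. Then
\begin{gather*}
\|\nabla_v\psi\|_s\le C\|\psi\|_s,\qquad \|\nabla_v^*F\|_s\le C\|F\|_s,\\
\|\nabla_x\psi\|_s\le C\|\psi\|_{s+1},\qquad \|\nabla_x^*F\|_s\le C\|F\|_{s+1}.
\end{gather*}
Moreover $\cL$ raises the degree in $v$ by at most one, and $\|\cL\psi\|_s\le C\|\psi\|_{s+1}$.
\end{lemma}
\begin{proof}
The operator $\nabla_v^*\nabla_v$ multiplies Hermite polynomials of degree $j$ by $j$. So $\nabla_v:\cP_{k+1}\to(\cP_k)^d$ and its adjoint have norm $\sqrt{k+1}$. As they commute with $\Lambda$, the first two bounds hold for every $s$.

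For the others we use $\partial_{x_j}\nabla_x^*F=\nabla_x^*\partial_{x_j}F+(\cH F)_j$. It gives
\[
\|\nabla_x^*F\|^2=\sum_{i,j}\langle\partial_{x_j}F_i,\partial_{x_i}F_j\rangle+\langle F,\cH F\rangle\le4\|F\|_1^2 .
\]
Together with $\|\nabla_x\psi\|\le\|\psi\|_1$, this is the case $s=0$. Taking adjoints gives $s=-1$. With $F=\nabla_x\psi$ the same identity shows $\|\nabla_x^2\psi\|\le\|\nabla_x^*\nabla_x\psi\|$, and so $\|\nabla_x\psi\|_1\le\|\psi\|_2$. Consequently
\[
\|\nabla_x\nabla_x^*F\|\le2\|\nabla_xF\|_1+4\|F\|\le6\|F\|_2 ,
\]
which completes the case $s=1$. Interpolation gives the intermediate values of $s$, and \eqref{eq:gen} gives the last claim.
\end{proof}

\subsection{A dimension-free averaging lemma}\label{sec:avg}
We start from a derivative formula of Bismut type. The coupling used to prove it is standard for degenerate diffusions; see \citet{GW12}.

\begin{lemma}\label{lem:bismut}
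For $\psi\in\mathcal C$ and $t>0$,
\begin{equation}\label{eq:comm}
\cF(t)\nabla_xS_t\psi=\nabla_vS_t\psi-e^{-2t}S_t\nabla_v\psi+R_t\psi,\qquad\|R_t\psi\|\le2t^{3/2}\|\psi\|.
\end{equation}
Also, with $\nabla=(\nabla_v,\nabla_x)$,
\begin{equation}\label{eq:rev}
\|\nabla S_1\psi\|^2\le C\big(\|\psi\|^2-\|S_1\psi\|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Fix a unit vector $e$ and a deterministic $y\in C^2([0,t];\RR)$ with $y(t)=0$. The process $(V_r+\varepsilon y'(r)e,\,X_r+\varepsilon y(r)e)$ solves \eqref{eq:ULD} with $dW_r$ replaced by
\[
dW_r+\tfrac12\big[\varepsilon(y''+2y')e+\nabla f(X_r+\varepsilon ye)-\nabla f(X_r)\big]dr .
\]
The added drift is adapted and uniformly $\cO(\varepsilon)$. We apply Girsanov's theorem conditionally on $\Xi_0$ and differentiate at $\varepsilon=0$. This yields
\[
y(0)\nabla_xS_t\psi+y'(0)\nabla_vS_t\psi=y'(t)S_t\nabla_v\psi+R\psi,
\]
where
\[
e\cdot R\psi(\xi)=-\tfrac12\,\EE\Big[\psi(\Xi_t)\int_0^t\big((y''+2y')e+y\,\cH(X_r)e\big)\cdot dW_r\,\Big|\,\Xi_0=\xi\Big].
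\]
The stochastic integral is centred, so we may subtract $S_t\psi(\xi)$ from $\psi(\Xi_t)$. Apply the Cauchy--Schwarz inequality, take the supremum over $e$ for each $\xi$, and integrate in $\xi$. The result is
\[
\|R\psi\|^2\le\tfrac14\int_0^t\big(|y''+2y'|+4|y|\big)^2dr\;\big(\|\psi\|^2-\|S_t\psi\|^2\big).
\]
The choice $y(r)=\cF(t)-\cF(r)$ has $y''+2y'=0$ and $|y|\le t$, and gives \eqref{eq:comm}. For \eqref{eq:rev} take $t=1$ and the two cubics with $y(1)=y'(1)=0$ and $(y(0),y'(0))$ equal to $(1,0)$ and $(0,1)$.
\end{proof}

The next lemma says that integration along the stationary path gains half a derivative in $x$. This is the gain in the velocity averaging lemma of \citet{GLPS88} for free transport. Here there is a force, typically of size $\sqrt d$, and the constant must not depend on $d$. We use \eqref{eq:comm} twice in place of the Fourier transform.

\begin{lemma}\label{lem:avg}
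For $\psi\in\cP_3$ and any bounded measurable $w:[0,1]\to\RR$,
\[
\Big\|\int_0^1w(t)\psi(\Xi_t)\,dt\Big\|\le C\sup|w|\;\|\psi\|_{-1/2}.
\]
\end{lemma}
\begin{proof}
Let $0<t\le1$, so that $\cF(t)\ge t/3$. For $\phi\in\cP_4$ put $\chi=\Lambda^{-2}\phi$ and $F=\nabla_x\chi$. Then $\phi=\chi+\nabla_x^*F$, and
\[
\|\chi\|=\|\phi\|_{-2},\qquad\|F\|\le\|\phi\|_{-1},\qquad\|F\|_{-1}\le C\|\phi\|_{-2},
\]
the last by Lemma~\ref{lem:map}. From \eqref{eq:comm}, first for $\psi\in\cP_3\cap\mathcal C$ and then by density for all $\psi\in\cP_3$,
\begin{equation}\label{eq:weak}
\langle\phi,S_t\psi\rangle=\langle\chi,S_t\psi\rangle+\frac{\langle\nabla_v^*F,S_t\psi\rangle-e^{-2t}\langle F,S_t\nabla_v\psi\rangle+\langle F,R_t\psi\rangle}{\cF(t)} .
\end{equation}
By Lemma~\ref{lem:map} and the contractivity of $S_t$,
\begin{equation}\label{eq:once}
|\langle\phi,S_t\psi\rangle|\le Ct^{-1}\|\phi\|_{-1}\|\psi\|\qquad(\phi\in\cP_4,\ \psi\in\cP_3).
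\end{equation}
By the Cauchy--Schwarz inequality over components, \eqref{eq:once} holds with the same constant for vector valued functions.

Now let $\phi\in\cP_3$. Then $\nabla_v^*F\in\cP_4$, so \eqref{eq:once} applies to the first two terms in the numerator of \eqref{eq:weak}. Each is at most $Ct^{-1}\|F\|_{-1}\|\psi\|$ in absolute value. Therefore
\begin{equation}\label{eq:twice}
|\langle\phi,S_t\psi\rangle|\le C\big(t^{-2}\|\phi\|_{-2}+\|\phi\|_{-1}\big)\|\psi\|\qquad(\phi,\psi\in\cP_3).
\end{equation}

Write $\psi=\sum_{j\ge0}\psi_j$ with $\psi_j=\mathbf 1_{[2^j,2^{j+1})}(\Lambda)\psi\in\cP_3$. By \eqref{eq:twice} and contractivity,
\[
\int_0^1|\langle\psi_j,S_t\psi_k\rangle|\,dt\le C\|\psi_j\|\|\psi_k\|\int_0^1\big(\min\{1,(2^jt)^{-2}\}+2^{-j}\big)dt\le C2^{-j}\|\psi_j\|\|\psi_k\|.
\]
Since $\langle\psi_j,S_t\psi_k\rangle=\langle J\psi_k,S_tJ\psi_j\rangle$, the factor $2^{-j}$ can be replaced by $2^{-\max(j,k)}$. Hence
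\[
\int_0^1|\langle\psi,S_t\psi\rangle|\,dt\le C\sum_{j,k}2^{-|j-k|/2}\big(2^{-j/2}\|\psi_j\|\big)\big(2^{-k/2}\|\psi_k\|\big)\le C\|\psi\|_{-1/2}^2 .
\]
The claim follows because $\EE[\psi(\Xi_r)\psi(\Xi_t)]=\langle\psi,S_{|t-r|}\psi\rangle$.
\end{proof}

For long times we need a decay estimate that does not involve $m$.

\begin{lemma}\label{lem:long}
For $\psi\in\mathcal C$ and $t\ge6$ we have $\|\cL^2S_t\psi\|\le Ct^{-2}\|\psi\|$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:rev} to $S_r\psi$ and integrate over $r\ge0$. The right side telescopes, so $\int_1^\infty\|\nabla S_r\psi\|^2dr\le C\|\psi\|^2$. The same holds for $S_r^*=JS_rJ$. For $\phi\in\mathcal C$, $t\ge3$ and $1\le r\le t-1$, \eqref{eq:gen} gives
\[
|\langle\phi,\cL S_t\psi\rangle|=|\langle S_r^*\phi,\cL S_{t-r}\psi\rangle|\le4\|\nabla S_r^*\phi\|\,\|\nabla S_{t-r}\psi\|.
\]
Averaging over $r$ and using the Cauchy--Schwarz inequality, we get $\|\cL S_t\psi\|\le C\|\psi\|/(t-2)$. Finally $\cL^2S_t=(\cL S_{t/2})^2$.
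\end{proof}

\section{Non-asymptotic guarantees for UBU}
The theorem of \citet{PW24} splits the local error at stationarity into a conditionally centred part of size $C_1h^{5/2}$ and a remainder of size $C_2h^3$. The constant $L_1^s$ enters through $C_2$, and the remainders are added up by the triangle inequality. We show that the relevant part of the error is a martingale difference plus a telescoping term, so that much less of it accumulates. From here on $0<h\le1$, and $f$ is only required to be twice differentiable.

\subsection{The local error of UBU}\label{sec:local}
The main source of error is the midpoint rule applied to $\nabla f(X_t)$. Let $k_1$ be the $h$-periodic function equal to $-t$ on $[0,h/2)$ and to $h-t$ on $[h/2,h)$. For absolutely continuous $G$, integration by parts gives
\begin{equation}\label{eq:peano}
\int_{t_n}^{t_{n+1}}G(t)\,dt-hG(t_{n+1/2})=\int_{t_n}^{t_{n+1}}k_1(t)G'(t)\,dt .
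\end{equation}

\begin{lemma}\label{lem:quad}
For $\psi\in\cP_1$, $0\le s\le1$ and any bounded interval $I\subset[0,\infty)$,
\begin{equation}\label{eq:E1}
\Big\|\int_Ik_1(t)\psi(\Xi_t)\,dt\Big\|\le C(1+|I|)\big(h^2\|\psi\|+h^{3/2+s}\|\psi\|_s\big).
\end{equation}
For $\psi\in L^2(\pi^*)$ and $t_n\ge6$,
\begin{equation}\label{eq:E2}
\Big\|\int_{t_n}^{t_{n+1}}S_t\psi\,dt-hS_{t_{n+1/2}}\psi\Big\|\le Ch^3t_n^{-2}\|\psi\|.
\end{equation}
\end{lemma}
\begin{proof}
Suppose first that $f$ has the extra smoothness of Section~\ref{sec:sob}. For $\psi\in\mathcal C$ the left side of \eqref{eq:E2} is at most $h^3\sup_{t\ge t_n}\|\cL^2S_t\psi\|$. So \eqref{eq:E2} follows from Lemma~\ref{lem:long} and density.

For \eqref{eq:E1} it suffices to treat $|I|\le1$, and then Lemma~\ref{lem:avg} applies on $I$ by stationarity. The function $k_1$ has mean zero. For $j=1,2$ let $k_{j+1}$ be the periodic primitive of $k_j$ with mean zero, so that $|k_j|\le h^j$ for $j\le3$. For $u\in\cP_2$ with coefficients in $C_c^\infty$, It\^o's formula reads
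\[
d\big(k_{j+1}u(\Xi_t)\big)=\big(k_ju+k_{j+1}\cL u\big)(\Xi_t)\,dt+2k_{j+1}\nabla_vu(\Xi_t)\cdot dW_t .
\]
Since $\|\nabla_vu\|\le C\|u\|$, it follows that
\[
\Big\|\int_Ik_j\,u(\Xi_t)\,dt\Big\|\le Ch^{j+1}\|u\|+\Big\|\int_Ik_{j+1}\,\cL u(\Xi_t)\,dt\Big\| .
\]
Take $u\in\cP_1$, and use this for $u$ with $j=1$ and for $\cL u$ with $j=2$. As $\cL^2u\in\cP_3$, Lemmas~\ref{lem:avg} and~\ref{lem:map} give
\begin{equation}\label{eq:low}
\begin{split}
\Big\|\int_Ik_1\,u(\Xi_t)\,dt\Big\|&\le C\big(h^2\|u\|+h^3\|\cL u\|+h^3\|\cL^2u\|_{-1/2}\big)\\
&\le C\big(h^2\|u\|+h^3\|u\|_{3/2}\big).
\end{split}
\end{equation}
By density the final bound holds for every $u\in\cP_1$ with $\|u\|_{3/2}<\infty$. We apply it to $u=\mathbf 1_{[1,1/h]}(\Lambda)\psi$, and we apply Lemma~\ref{lem:avg} to $\psi-u$. The spectral theorem gives
\[
h^3\|u\|_{3/2}\le h^{3/2+s}\|\psi\|_s,\qquad h\|\psi-u\|_{-1/2}\le h^{3/2+s}\|\psi\|_s,
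\]
and \eqref{eq:E1} follows.

For general $f$, let $f_\varepsilon$ be its convolution with an even smooth probability density supported in the ball of radius $\varepsilon$. Then $f_\varepsilon$ has the same Hessian bounds and the extra smoothness. Also $|f_\varepsilon-f|\le2\varepsilon^2$ and $|\nabla f_\varepsilon-\nabla f|\le4\varepsilon$. The ratio of the two invariant densities thus tends to $1$ uniformly. So the norms $\|\cdot\|_s$ built from $f_\varepsilon$ and from $f$ agree up to a factor $1+o(1)$ for $s=0,1$, and by interpolation for $0\le s\le1$. By Gronwall's lemma, the two solutions with the same initial point and noise differ by $\cO(\varepsilon)$, uniformly on bounded time intervals. Hence \eqref{eq:E1} passes to the limit when $\psi$ has coefficients in $C_c^\infty(\RR^d)$, and \eqref{eq:E2} does when $\psi\in C_c^\infty(\RR^{2d})$. Both extend by density, since $C_c^\infty(\RR^d)$ is dense in $H^1(\mu)$.
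\end{proof}

Write $g_t=\nabla f(X_t)$. The three defects of a UBU step are
\begin{gather*}
q_n=\int_{t_n}^{t_{n+1}}g_t\,dt-hg_{t_{n+1/2}},\qquad
p_n=\int_{t_n}^{t_{n+1}}e^{-2(t_{n+1}-t)}g_t\,dt-he^{-h}g_{t_{n+1/2}},\\
r_n=\int_{t_n}^{t_{n+1/2}}\cF(t_{n+1/2}-t)g_t\,dt .
\end{gather*}
They occur in $v+2x$, in $v$ and in $y_n$, respectively. Let $\mathcal G_t$ be generated by $\xi_0$, $\Xi_0$ and $(W_r)_{r\le t}$. We measure the defects by the following quantity, written for general $c$ in a form invariant under our rescaling:
\begin{equation}\label{eq:eta}
\eta_h=h^2\big(c\,\EE_\mu\tr\cH\big)^{1/2}+c\inf_{0\le s\le1}h^{3/2+s}\|\cH\|_s .
\end{equation}

\begin{proposition}\label{prop:local}
There are $\mathcal G_{t_n}$-measurable random vectors $u_n$ such that
\[
q_n=M_n+u_n-u_{n+1},\qquad\EE[M_n\mid\mathcal G_{t_n}]=0,\qquad\|u_n\|\le C\eta_h,\qquad\|M_n\|\le C\sqrt h\,\eta_h .
\]
Moreover $\|r_n\|\le\eta_h$, and $A_n=\sum_{j<n}e^{-2h(n-1-j)}p_j$ satisfies $\|A_n\|\le C\eta_h$.
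\end{proposition}
\begin{proof}
Integration by parts gives $\|\nabla f\|^2=\EE_\mu\tr\cH$, and $\|\cH\|^2\le4\EE_\mu\tr\cH$ because $0\preceq\cH\preceq4I_d$. The first identity and $\cF(t)\le t$ prove the bound on $r_n$.

The components of $\psi(v,x)=\cH(x)v$ lie in $\cP_1$, and $\|\psi\|_s=\|\cH\|_s$. We apply \eqref{eq:E1} to each component of $\psi$, and with $s=1$ to each component of $\nabla f$. Summing squares gives
\begin{equation}\label{eq:blocks}
\Big\|\int_Ik_1\,\psi(\Xi_t)\,dt\Big\|+\Big\|\int_Ik_1\,g_t\,dt\Big\|\le C(1+|I|)\eta_h .
\end{equation}
Since $dg_t/dt=\psi(\Xi_t)$, identity \eqref{eq:peano} now shows that
\begin{equation}\label{eq:sums}
\Big\|\sum_{j<n}q_j\Big\|\le C(1+t_n)\eta_h .
\end{equation}

Put $Q(r)=\int_r^{t_n}k_1(t)(2g_t+\psi(\Xi_t))\,dt$. By \eqref{eq:peano} with $G(t)=e^{-2(t_n-t)}g_t$,
\[
A_n=-\int_0^{t_n}e^{-2(t_n-r)}Q'(r)\,dr=e^{-2t_n}Q(0)+2\int_0^{t_n}e^{-2(t_n-r)}Q(r)\,dr .
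\]
So \eqref{eq:blocks} gives $\|A_n\|\le C\eta_h$.

Let $\bar q(\xi)=\EE[q_0\mid\Xi_0=\xi]$ and $U=\sum_{j\ge0}S_{t_j}\bar q$. The terms with $t_j<6$ add up to a conditional expectation of $\sum_{t_j<6}q_j$, so their sum has norm at most $C\eta_h$ by \eqref{eq:sums}. By \eqref{eq:E2} applied to $\nabla f$, the norms of the other terms add up to at most $Ch^2\|\nabla f\|$. Thus the series converges, $\|U\|\le C\eta_h$ and $U=\bar q+S_hU$.

Set $u_n=U(\Xi_{t_n})$ and $M_n=q_n+u_{n+1}-u_n$. By the Markov property the $M_n$ are stationary martingale differences. With $N=\lceil1/h\rceil$, orthogonality and \eqref{eq:sums} give
\[
N\|M_0\|^2=\Big\|\sum_{j<N}q_j+u_N-u_0\Big\|^2\le C\eta_h^2 .\qedhere
\]
\end{proof}

\subsection{The main theorem}\label{sec:main}
We now return to general $c$.

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption~\ref{as:1}, let $\gamma=2$ and $cL<4$, and put $\vartheta=1-\sqrt{cL}/2$. For all $0<h\le\vartheta/12$ and $n\ge0$, the UBU iterates satisfy
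\[
\mathcal W_P(\mathrm{Law}(\xi_n),\pi^*)\le\|\xi_n-\Xi_{t_n}\|_P\le2e^{-\vartheta cm\,t_n/20}\|\xi_0-\Xi_0\|_P+\frac{C\eta_h}{\vartheta\sqrt m},
\]
where $\eta_h$ is given by \eqref{eq:eta} and $C$ is an absolute constant.
\end{theorem}
\begin{proof}
The statement is invariant under the rescaling, so take $c=1$. Let
\[
a_n=v_n-V_{t_n},\qquad b_n=a_n+2(x_n-X_{t_n}),\qquad w_n=y_n-X_{t_{n+1/2}},\qquad F_n=\nabla f(y_n)-g_{t_{n+1/2}} .
\]
Subtract the variation of constants formula for \eqref{eq:ULD} from \eqref{eq:v}--\eqref{eq:y}. The noise cancels, and since $\cE+2\cF=1$ we obtain
\[
a_{n+1}=e^{-2h}a_n-he^{-h}F_n+p_n,\qquad b_{n+1}=b_n-hF_n+q_n,\qquad w_n=\tfrac12(b_n-e^{-h}a_n)+r_n .
\]
With the notation of Proposition~\ref{prop:local}, define
\[
\alpha_n=e^{-h}(a_n-A_n),\qquad\beta_n=b_n+u_n,\qquad\delta_n=r_n-\tfrac12(u_n+e^{-h}A_n).
\]
Then $\|\delta_n\|\le C\eta_h$. Because $A_{n+1}=e^{-2h}A_n+p_n$, the recursion becomes
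\begin{equation}\label{eq:rec}
e^{2h}\alpha_{n+1}=\alpha_n-hF_n,\qquad\beta_{n+1}=\beta_n-hF_n+M_n,\qquad\beta_n=\alpha_n+2w_n-2\delta_n .
\end{equation}

Put $\Phi_n=e^{4h}|\alpha_n|^2+|\beta_n|^2$ and $D_n=F_n\cdot w_n$. Strong convexity and co-coercivity of $\nabla f$ give $D_n\ge m|w_n|^2$ and $|F_n|^2\le LD_n$. We expand $\Phi_{n+1}$ using \eqref{eq:rec}. Here $\EE[\beta_n\cdot M_n]=0$, because $\beta_n$ is $\mathcal G_{t_n}$-measurable. Also $-2hF_n\cdot M_n\le h^2|F_n|^2+|M_n|^2$ and $e^{4h}-1\ge4h$. Therefore
\[
\EE[\Phi_{n+1}-\Phi_n]\le\EE\Big[-4h\big(|\alpha_n|^2+F_n\cdot\alpha_n+D_n\big)+4hF_n\cdot\delta_n+3h^2|F_n|^2+2|M_n|^2\Big].
\]
Since $L<4$ and $h\le\vartheta/12$,
\[
|F_n\cdot\alpha_n|\le(1-\vartheta)\big(|\alpha_n|^2+D_n\big),\qquad4F_n\cdot\delta_n\le\vartheta D_n+\frac{16}{\vartheta}|\delta_n|^2,\qquad3h|F_n|^2\le\vartheta D_n .
\]
Combining these bounds,
\[
\EE[\Phi_{n+1}-\Phi_n]\le-2\vartheta h\,\EE\big[|\alpha_n|^2+m|w_n|^2\big]+Ch\eta_h^2/\vartheta .
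\]

The last identity in \eqref{eq:rec} gives $\Phi_n\le5|\alpha_n|^2+12|w_n|^2+12|\delta_n|^2$. As $m<4$, this implies $m\Phi_n\le20(|\alpha_n|^2+m|w_n|^2)+48|\delta_n|^2$. Hence
\[
\EE\Phi_{n+1}\le\Big(1-\frac{\vartheta mh}{10}\Big)\EE\Phi_n+\frac{Ch\eta_h^2}{\vartheta},
\qquad\text{and so}\qquad
\EE\Phi_n\le e^{-\vartheta mt_n/10}\,\EE\Phi_0+\frac{C\eta_h^2}{\vartheta^2m}.
\]
Finally $|a_n|^2+|b_n|^2=2|\xi_n-\Xi_{t_n}|_P^2$ by \eqref{eq:P}. The bounds on $A_n$ and $u_n$ then give
\[
\sqrt2\,\|\xi_n-\Xi_{t_n}\|_P\le(\EE\Phi_n)^{1/2}+C\eta_h,\qquad(\EE\Phi_0)^{1/2}\le\sqrt2\,e^h\|\xi_0-\Xi_0\|_P+C\eta_h ,
\]
and the theorem follows.
\end{proof}

\begin{corollary}\label{cor:rates}
Let $f$ satisfy Assumption~\ref{as:1}, and let $c=1/L$ and $h\le1/24$. Then
\[
\sqrt m\,\|\xi_n-\Xi_{t_n}\|_P\le2e^{-t_n/(40\kappa)}\sqrt m\,\|\xi_0-\Xi_0\|_P+C\sqrt d\,\big(h^2+\min\{h^{3/2},\ell h^{5/2}\}\big).
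\]
One may take $\ell=\infty$ in general, $\ell=L^{-3/2}\sqrt d\,L_1$ under Assumption~\ref{as:2}, and $\ell=L^{-3/2}L_1^s$ under Assumption~\ref{as:3}. For a suitable $h$, the left side is at most $\epsilon$ after
\[
C\kappa\Big(1+d^{1/4}\epsilon^{-1/2}+\min\big\{d^{1/3}\epsilon^{-2/3},\ \ell^{2/5}d^{1/5}\epsilon^{-2/5}\big\}\Big)\log\Big(2+\frac{\sqrt m\,\|\xi_0-\Xi_0\|_P}{\epsilon}\Big)
\]
steps.
\end{corollary}
\begin{proof}
Here $\vartheta=1/2$ and $c\tr\cH\le d$. By \eqref{eq:H01}, $c\|\cH\|_0\le\sqrt d$ and $c\|\cH\|_1\le(1+\ell)\sqrt d$. Take $s=0$ and $s=1$ in \eqref{eq:eta}. For the step count, choose the largest $h\le1/24$ for which the second term is at most $\epsilon/2$.
\end{proof}

For comparison, the step count from \eqref{eq:old} is at best of order $\kappa^{5/4}(1+\ell)^{1/2}d^{1/4}\epsilon^{-1/2}$, up to a logarithm. At fixed $\kappa$ and $\epsilon$ it has the exponent $1/4$ for bounded $\ell$, whereas Corollary~\ref{cor:rates} allows $\ell=\cO(d^{1/8})$.

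Taking $s=1/2$ in \eqref{eq:eta} shows that UBU has strong order two whenever $\|\cH\|_{1/2}<\infty$. Taking $s=0$ gives $\eta_h\le Ch^{3/2}(c\,\EE_\mu\tr\cH)^{1/2}$, in which the dimension does not appear explicitly. Bounds in terms of a trace are known for other discretizations, in relative entropy \citep{ZDLG26}.

\section{Sharpness of the dimension dependence}\label{sec:lower}
\citet{PW24} remark that guarantees of order $d^{1/4}$ cannot be reached under Assumption~\ref{as:2}, but they give no lower bound. We prove one for the strong error, valid for all methods. In this section $c=1$, and $\mathcal K(d,L_1)$ is the class of potentials that satisfy Assumption~\ref{as:1} with $m=1/2$, $L=3/2$, and Assumption~\ref{as:2} with constant $L_1$.

\subsection{A lower bound for all gradient methods}
A \emph{method with $N$ queries} is given $\Xi_0$, the whole path of $W$ and an independent random seed. It evaluates $(f,\nabla f)$ at $N$ points and returns $\widehat X\in\RR^d$. Each query point, and the output, is a measurable function of the inputs and the earlier answers.

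\citet{CLW21} proved a lower bound of order $\sqrt d\,N^{-3/2}$ under Assumption~\ref{as:1}, for their initial condition. They perturb a quadratic by bumps whose third derivatives grow with $N$. To keep $L_1$ fixed we perturb by a Gaussian random field instead.

Let $\rho(t)=te^{-t}$, so that $\rho''+2\rho'+\rho=0$. For the potential $|x|^2/2$, the position at time $t$ starting from $(V_0,X_0)$ is
\begin{equation}\label{eq:free}
X_t^0=(1+t)e^{-t}X_0+Y_t,\qquad Y_t=\rho(t)V_0+2\int_0^t\rho(t-r)\,dW_r .
\end{equation}

\begin{lemma}\label{lem:path}
There are absolute constants $b>0$, $B\ge2$ and $d_0$ with the following property. Let $d\ge d_0$, let $X_0$ be deterministic with $|X_0|\le2\sqrt d$, and let $V_0\sim\mathcal N(0,I_d)$ be independent of $W$. With probability at least $1/2$,
\begin{equation}\label{eq:good}
|X_t^0|\le B\sqrt d,\qquad b\sqrt d\,|t-r|\le|X_t^0-X_r^0|\le B\sqrt d\,|t-r|\qquad\text{for all }r,t\in[0,2].
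\end{equation}
\end{lemma}
\begin{proof}
Rotate so that $X_0$ lies on the first axis. The coordinates $Y^i$ are i.i.d.\ centred Gaussian processes with $C^1$ paths. Put $D^i(r,t)=(Y^i_t-Y^i_r)/(t-r)$, extended to the diagonal by the derivative. Then $D^i$ is continuous on $[0,2]^2$ and $\EE\sup(D^i)^2<\infty$.

The continuous function $\EE(D^i)^2$ is positive. Indeed $D^i(0,0)=V_0^i$, and at every other point $D^i$ contains a nondegenerate Wiener integral. By the law of large numbers in $C([0,2]^2)$, both $d^{-1}\sum_{i\ge2}(D^i)^2$ and $d^{-1}\sum_{i\ge1}(D^i)^2$ converge uniformly to this function. The first sum gives the lower bound in \eqref{eq:good}. The second gives the upper bounds, because $(1+t)e^{-t}$ is $1$-Lipschitz.
\end{proof}

The next lemma shows that $N$ queries cannot determine the integral of a random gradient along a curve much longer than $N$. Writing the kernel as a square to obtain quadrature lower bounds is an idea of \citet{HKNV21}. We combine it with a rank argument that allows derivative information.

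\begin{lemma}\label{lem:field}
Let $b,B$ be as above. There are absolute constants $K\ge3$, $c_1>0$ and $d_0$ with the following property. Let $d\ge d_0$, $N\ge1$, $\omega=KN$ and $T\in[1,2]$. Let $(z_t)_{t\le T}$ be a deterministic curve in $\RR^d$ with
\begin{equation}\label{eq:curve}
b\omega|t-r|\le|z_t-z_r|\le B\omega|t-r| .
\end{equation}
Let $G$ be the smooth centred Gaussian field with covariance $e^{-|z-z'|^2/2}$. Then, given $(G,\nabla G)$ at $N$ adaptively chosen points, the vector $\int_0^T\rho(T-t)\nabla G(z_t)\,dt$ is Gaussian, and its conditional covariance has trace at least $c_1d/\omega$.
\end{lemma}
\begin{proof}
The map $e(z)=e^{-|z|^2/4}\bigoplus_{n\ge0}(2^nn!)^{-1/2}z^{\otimes n}$ is smooth with values in a Hilbert space $\mathsf H$, and $(e(z),e(z'))_{\mathsf H}=e^{-|z-z'|^2/4}$. We may therefore take $G(z)=\mathsf G(e(z)\otimes e(z))$, where $\mathsf G$ is an isonormal Gaussian process on the Hilbert--Schmidt operators on $\mathsf H$. The $i$th component of the integral is $\mathsf G(\Gamma_i)$, with the symmetric operator
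\[
\Gamma_i=\int_0^T\rho(T-t)\,(\partial_ie\otimes e+e\otimes\partial_ie)(z_t)\,dt .
\]

A query at $z$ reveals $\mathsf G$ at $e(z)\otimes e(z)$ and at its $d$ partial derivatives. Let $\mathsf O$ be the span of all operators so revealed. We condition on one query at a time; each query point is fixed given the earlier answers. This shows that the vector $(\mathsf G(\Gamma_i))_i$ is conditionally Gaussian, with variances $\mathrm{dist}(\Gamma_i,\mathsf O)^2$.

Let $\Pi$ be the orthogonal projection onto the span of $e(z)$ over the $N$ query points. Every $O\in\mathsf O$ satisfies $(1-\Pi)O(1-\Pi)=0$. As $\Pi$ has rank at most $N$,
\begin{equation}\label{eq:rank}
\mathrm{dist}(\Gamma_i,\mathsf O)^2\ge|(1-\Pi)\Gamma_i(1-\Pi)|_{\HS}^2\ge|\Gamma_i|_{\HS}^2-2|\Gamma_i\Pi|_{\HS}^2\ge|\Gamma_i|_{\HS}^2-2N|\Gamma_i|_{\op}^2 .
\end{equation}

Write $\Delta=z_t-z_r$. The Gram kernels of the families $e(z_t)$ and $\partial_ie(z_t)$ are $e^{-|\Delta|^2/4}$ and $(\frac12-\frac14\Delta_i^2)e^{-|\Delta|^2/4}$. Both are at most $Ce^{-b^2\omega^2(t-r)^2/8}$ in absolute value. By Schur's test they define operators of norm at most $C/\omega$ on $L^2[0,T]$. So for every unit vector $\zeta\in\mathsf H$,
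\[
|(\zeta,\Gamma_i\zeta)|\le2\Big(\int_0^T(\zeta,e(z_t))^2dt\Big)^{1/2}\Big(\int_0^T(\zeta,\partial_ie(z_t))^2dt\Big)^{1/2}\le\frac C\omega ,
\]
that is, $|\Gamma_i|_{\op}\le C/\omega$. On the other hand,
\begin{equation}\label{eq:prior}
\sum_i|\Gamma_i|_{\HS}^2=\int_0^T\!\!\int_0^T\rho(T-t)\rho(T-r)\,(d-|\Delta|^2)e^{-|\Delta|^2/2}\,dr\,dt\ge\frac{c_2d-C}{\omega}
\end{equation}
with an absolute $c_2>0$. For the term with $d$ we restricted to $r,t\in[0,1/2]$, where $\rho(T-t)\ge1/4$, and used the upper bound in \eqref{eq:curve}. For the term with $|\Delta|^2$ we used the lower bound.

Summing \eqref{eq:rank} over $i$, the trace is at least $(c_2d-C-Cd/K)/\omega$. It remains to take $d_0$ and $K$ large.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $d_0$ such that, for $d\ge d_0$, $L_1>0$, $T\in[1,2]$ and $N\ge1$, every method with $N$ queries satisfies
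\[
\sup_{f\in\mathcal K(d,L_1)}\|\widehat X-X_T\|\ge\frac{c_0}{\sqrt{\log(N+1)}}\min\big\{\sqrt d\,N^{-3/2},\ L_1d\,N^{-5/2}\big\}.
\]
\end{theorem}
\begin{proof}
Let $\omega=KN$ and $G$ be as in Lemma~\ref{lem:field}, and let $\nu$ be the law of $G$. For a small absolute constant $\delta\le1$, chosen last, put
\[
\theta=\frac{\omega}{\sqrt d},\qquad a=\frac{\delta\min\{1,L_1/\theta\}}{\theta^2\sqrt{d\log\omega}},\qquad\sigma=a\theta\sqrt{\frac d\omega}=\frac{\delta\min\{\sqrt d\,\omega^{-3/2},L_1d\,\omega^{-5/2}\}}{\sqrt{\log\omega}} .
\]
Note that $a\le\sqrt d$. Fix a smooth $\chi_0:\RR\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[4,\infty)$. Set
\[
\chi(x)=\chi_0\Big(\frac{|x|^2}{B^2d}\Big),\qquad\phi(x)=a\chi(x)G(\theta x),\qquad f(x)=\tfrac12|x|^2+\phi(x).
\]
It suffices to bound the error below by a constant multiple of $\sigma$. The constants $C$ below do not depend on $\delta$.

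\emph{First step: the joint law.} The initial point carries information about $f$. To account for this we use a planted model, in which $(G,X_0)$ has the law proportional to $e^{-f(x)}\nu(dG)\,dx$. The velocity $V_0\sim\mathcal N(0,I_d)$, the path $W$ and the seed are drawn independently. Given $G$, the point $\Xi_0$ has the invariant law for $f$, as required.

The density of $X_0$ is proportional to $e^{-|x|^2/2}e^{a^2\chi(x)^2/2}$. The second factor is maximal on $\{|x|\le2\sqrt d\}$. This ball therefore has at least its standard Gaussian probability, which is at least $3/4$. By Lemma~\ref{lem:path}, the event that $|X_0|\le2\sqrt d$ and \eqref{eq:good} holds has probability at least $3/8$.

We condition on $(X_0,V_0,W)$ in this event, and on the seed. Then $z_t=\theta X_t^0$ is a deterministic curve satisfying \eqref{eq:curve}, and $\chi=1$ near the path $X^0$. By the Cameron--Martin formula, under the conditional law
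\begin{equation}\label{eq:shift}
G(z)=G_0(z)-ae^{-|z-z_0|^2/2},\qquad G_0\sim\nu .
\end{equation}

\emph{Second step: $f$ is in the class.} For $0\le j\le3$ consider the Gaussian process $\nabla^jG_0(z)[w_1,\dots,w_j]$, indexed by $|z|\le2B\omega$ and $|w_i|\le1$. The spectral measure of $G_0$ is $\mathcal N(0,I_d)$. Hence this process has variance at most $C$, and its $L^2$ increments are at most $C(|z-z'|+\sum_i|w_i-w_i'|)$. Its covering numbers at scales $\varepsilon\le1$ are thus at most $(C\omega/\varepsilon)^{4d}$. By Dudley's entropy bound and Markov's inequality, with probability at least $31/32$,
\[
\sup_{|z|\le2B\omega}|\nabla^jG(z)|_{\op}\le C\sqrt{d\log\omega},\qquad0\le j\le3 .
\]
Here we also used that the shift in \eqref{eq:shift} contributes at most $Ca\le C\sqrt d$. Since $|\nabla^j\chi|_{\op}\le Cd^{-j/2}\le C\theta^j$, on this event Leibniz's rule gives
\begin{equation}\label{eq:adm}
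|\nabla^2\phi|_{\op}\le C\delta,\qquad|\nabla^3\phi|_{\op}\le C\delta L_1\qquad\text{on }\RR^d .
\end{equation}
For small $\delta$ this implies $f\in\mathcal K(d,L_1)$.

\emph{Third step: linearization.} Put $Z_t=X_t-X_t^0$, so that $Z_t=-\int_0^t\rho(t-r)\nabla\phi(X_r)\,dr$. Put also
\[
I_t=\int_0^t\rho(t-r)\nabla\phi(X_r^0)\,dr=a\theta\int_0^t\rho(t-r)\nabla G(z_r)\,dr .
\]
Under \eqref{eq:adm} we have $|Z_t+I_t|\le C\delta\int_0^T|Z_r|\,dr$ for $t\le T$. For small $\delta$, integration in $t$ gives $\int_0^T|Z_t|\,dt\le2\int_0^T|I_t|\,dt$. Hence $|Z_T+I_T|\le C\delta\int_0^T|I_t|\,dt$.

By the covariance formula in \eqref{eq:prior} and by \eqref{eq:curve}, the part of $I_t$ coming from $G_0$ has second moment at most $Ca^2\theta^2d/\omega=C\sigma^2$. The shift contributes at most
\[
a^2\theta\int_0^T|z_r-z_0|e^{-|z_r-z_0|^2/2}\,dr\le Ca^2\theta/\omega\le C\sigma .
\]
By Markov's inequality, $\int_0^T|I_t|\,dt\le C\sigma$ with probability at least $31/32$. So with probability at least $15/16$,
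\begin{equation}\label{eq:lin}
f\in\mathcal K(d,L_1)\qquad\text{and}\qquad|Z_T+I_T|\le C\delta\sigma .
\end{equation}

\emph{Fourth step: the unobserved part.} A query at $x$ can be answered from $(G_0,\nabla G_0)(\theta x)$. Given these values at the $N$ query points, $\widehat X$ is determined. By Lemma~\ref{lem:field}, $R=\widehat X-X_T^0+I_T$ is then conditionally Gaussian, with second moment at least $c_1\sigma^2$. Every Gaussian vector, centred or not, satisfies $\EE|R|^4\le3(\EE|R|^2)^2$. By the Paley--Zygmund inequality, $|R|\ge\sqrt{c_1}\,\sigma/2$ with probability at least $3/16$.

Now $\widehat X-X_T=R-(Z_T+I_T)$. Choose $\delta$ so small that $C\delta\le\sqrt{c_1}/4$ in \eqref{eq:lin}. With conditional probability at least $3/16-1/16=1/8$, we then have both $f\in\mathcal K(d,L_1)$ and $|\widehat X-X_T|\ge\sqrt{c_1}\,\sigma/4$. Removing the conditioning of the first step,
\[
\sup_{f\in\mathcal K(d,L_1)}\|\widehat X-X_T\|^2\ge\EE\big[\mathbf 1_{\{f\in\mathcal K(d,L_1)\}}|\widehat X-X_T|^2\big]\ge\frac38\cdot\frac18\cdot\frac{c_1\sigma^2}{16}.\qedhere
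\]
\end{proof}

\subsection{The worst-case error of UBU}
\begin{corollary}\label{cor:sharp}
Start UBU at $\xi_0=\Xi_0$, and let $\mathrm{err}(h)=\sup_{f\in\mathcal K(d,L_1)}\sup_n\|\xi_n-\Xi_{t_n}\|_P$. For $d\ge d_0$, $L_1>0$ and $h\le1/32$,
\[
\frac1C\bigg(\sqrt d\,h^2+\frac{\min\{\sqrt d\,h^{3/2},L_1d\,h^{5/2}\}}{\sqrt{\log(1/h)}}\bigg)\le\mathrm{err}(h)\le C\Big(\sqrt d\,h^2+\min\{\sqrt d\,h^{3/2},L_1d\,h^{5/2}\}\Big).
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}, \eqref{eq:H01} and $|\cH'|\le dL_1$. For the lower bound put $N=\lceil1/h\rceil$ and $T=Nh\in[1,2]$. Theorem~\ref{thm:lower} applied to $\widehat X=x_N$ gives the second term.

For the first term take $f=|x|^2/2$, so that $X_T$ is given by \eqref{eq:free}. The iterate $x_N$ is a function of $\Xi_0$ and of the integrals $\int_IdW_t$ and $\int_Ie^{2t}dW_t$ over the half steps $I=[jh/2,(j+1)h/2]$. Its squared error is at least the conditional variance of $X_T$ given these variables, namely
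\begin{equation}\label{eq:cv}
4d\sum_I\mathrm{dist}_{L^2(I)}\big(\rho(T-\cdot),\,\mathrm{span}\{1,e^{2t}\}\big)^2 .
\end{equation}
This type of argument goes back to \citet{CC80}.

Let $\varphi\ge0$ be a fixed smooth bump of height one, rescaled to have support inside $I$. Then $\varphi''+2\varphi'$ is orthogonal to $1$ and $e^{2t}$, and its $L^2(I)$ norm is at most $Ch^{-3/2}$. For $I\subset[0,1/2]$, the equation $\rho''+2\rho'=-\rho$ gives
\[
\Big|\int_I\rho(T-t)(\varphi''+2\varphi')\,dt\Big|=\int_I\rho(T-t)\varphi\,dt\ge h/C .
\]
So each of these $\lfloor1/h\rfloor$ half steps contributes at least $h^5/C$ to the sum, and \eqref{eq:cv} is at least $dh^4/C$.
\end{proof}

Every potential in $\mathcal K(d,L_1^s/\sqrt d)$ satisfies Assumption~\ref{as:3}. Hence \eqref{eq:new} is sharp in $d$, $h$ and $L_1^s$ up to the factor $\sqrt{\log(1/h)}$. We make no claim of sharpness in $\kappa$.

Finally, take $L_1=1$. We have $\min\{\sqrt d\,h^{3/2},dh^{5/2}\}\le d^{3/4}h^2$, with equality at $h=d^{-1/2}$. So for large $d$,
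\[
\frac{d^{3/4}}{C\sqrt{\log d}}\le\sup_{h\le1/32}\frac{\mathrm{err}(h)}{h^2}\le Cd^{3/4}.
\]
Under Assumption~\ref{as:2}, the strong error constant of UBU therefore lies strictly between the order $d^{1/2}$ of the original estimates of \citet{SZ21} and the order $d$ given by their correction. On this class, approximating $X_T$ to a fixed accuracy takes at least a constant times $(d/\log d)^{1/3}$ queries for every method, and UBU does it with $\cO(d^{1/3})$.

\end{document}
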